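\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-1}
\usepackage{amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\C}{\mathrm{C}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Rescuing Cooperation on Networks by Reweighting the Ties\\ of Logarithmically Many Individuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sparse connections between groups can turn a society that inhibits cooperation into one that supports it. We ask how many individuals must take part in such a change. We study the donation game with death-birth updating and averaged payoffs. The ties of a chosen set of individuals may be rearranged and given arbitrarily small weights, but nobody is added and nobody's total tie strength grows. For any benefit exceeding the cost and any large connected network of $N$ individuals, we prove that $O(\log N)$ individuals suffice to make selection favor cooperation, simultaneously at all selection strengths up to any fixed admissible value. If the pathwidth exceeds a large constant times $\log N$, it is enough to weaken existing ties. At one fixed selection strength, $2\log_2N+O(\log\log N)$ individuals suffice. For small fixed selection strength this is optimal, including the factor 2, on stochastic block models with comparable intra- and inter-community link probabilities and mean degree much larger than $\log N$. There, some tie must be almost exponentially weak. In the weak-selection limit, polynomially small weights bring the critical benefit-to-cost ratio of any connected network down to $1+O(1/N)$.
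\end{abstract}

\maketitle

Whether cooperation spreads depends on who interacts with whom~\cite{lieberman}. Large neighborhoods are usually an obstacle: on a large regular network, the benefit-to-cost ratio must exceed the degree~\cite{ohtsuki}. Starting from the exact weak-selection condition of Allen \emph{et al.}~\cite{allen}, Fotouhi, Momeni, Allen and Nowak~\cite{sbm} proposed a mean-field threshold that involves only the network size and two degree moments. For the stochastic block model (SBM), it predicts that communities which inhibit cooperation can support it once they are sparsely interconnected. This rescue has two limitations. The required ratio is still of the order of the mean degree, and selection must be vanishingly weak. Other local changes have been studied under weak selection through solvable examples, numerical experiments and perturbation theory~\cite{allen,conjoining,meng}. When weights can be assigned throughout the network, the threshold can be brought close to one, for instance by giving everyone a strong partner~\cite{allen,chowdhury}. A similar global freedom produces strong amplifiers of constant selection~\cite{pavlogiannis}.

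Here we show that, when ties may be arbitrarily weak, changing the ties of logarithmically many individuals removes both limitations on every large connected network. We also determine the leading constant in the number of individuals needed on well-connected SBM networks of large degree, at small fixed selection strength. The construction joins pairs of individuals by weak ties, as do the fans of Ref.~\cite{transient}. The difference is that our pairs are placed on different scales, so that each one \emph{doubles} the advantage accumulated by its predecessors.

We consider a connected network on $N$ nodes with symmetric weights $w_{xy}\ge0$ and no self-loops. Put $w_x=\sum_yw_{xy}$, $W=\sum_xw_x$ and $p_{xy}=w_{xy}/w_x$. For a set $A$ of nodes, put $w_A=\sum_{x\in A}w_x$. Node $x$ is a cooperator (C, $s_x=1$) or a defector (D, $s_x=0$). With cost 1 and benefit $b>1$, its payoff is
\begin{equation}
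f_x=-s_x+b\sum_yp_{xy}s_y .
\end{equation}
Each node $x$ updates at rate one, and copies $y$ with probability proportional to $w_{xy}(1+\delta f_y)$. The admissible selection strengths are $0<\delta<1$. Let $\rho_x^\C$ and $\rho_x^\D$ be the fixation probabilities of a single cooperator and of a single defector at $x$, and let $\rho_\C$ and $\rho_\D$ be their averages over $x$. At $\delta=0$ the quantity $\psi=\sum_xw_xs_x$ is a martingale, so $\rho_x^\C=\rho_x^\D=w_x/W$ and $\rho_\C=\rho_\D=1/N$.

The society is initially a connected unweighted network $G$. An \emph{intervention of size $n$} chooses a set $S$ of $n$ nodes and assigns a weight in $[0,1]$ to every pair of nodes that meets $S$. All other links keep weight one. The result must be connected, and no $w_x$ may exceed the original degree of $x$. The intervention is a \emph{weakening} if only links of $G$ receive positive weight.

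Throughout, $N$ is sufficiently large and $\kappa$ denotes a positive constant that may change from line to line. Constants depend only on the parameters declared to be fixed.

\begin{theorem}\label{weak}
Every connected $G$ admits an intervention of size $O(\log N)$, with all nonzero weights at least $N^{-O(1)}$, after which the weak-selection critical ratio satisfies $0<b^*\le1+O(1/N)$.
\end{theorem}

\begin{theorem}\label{upper}
Fix $b>1$ and $0<\delta_0<1$, and let $G$ be any connected network.

(a) At $\delta=\delta_0$, some intervention of size $2\log_2(N\log N)+O(1)$ gives
\begin{equation}
\rho_\C\ge\frac{2-o(1)}{N},\qquad \rho_\D\le e^{-N}.
\end{equation}
It can be a weakening if all degrees are at least $3\log_2N$.

(b) A single intervention of size $O(\log N)$ gives $\rho_\C>1/N>\rho_\D$ for all $0<\delta\le\delta_0$. It can be a weakening if the pathwidth of $G$ exceeds a sufficiently large constant times $\log N$.
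\end{theorem}

The pathwidth condition holds, for example, on square lattices and on bounded-degree expanders.

\begin{theorem}\label{lower}
Fix $b>1$ and $0<\gamma<1$. Suppose that all degrees of $G$ lie in $[k,k/\gamma]$, where $k/\log N\to\infty$, and that the nontrivial eigenvalues of the random walk on $G$ have modulus at most $1-\gamma$. Fix $\delta>0$ sufficiently small in terms of $b$ and $\gamma$. Then
\begin{equation}
\rho_\C\le e^{-\kappa N},\qquad \rho_\D\ge e^{-O(\log^3N)}
\label{fail}
\end{equation}
after every intervention of size
\begin{equation}
n\le2\log_2N-7\log_2\log N .
\label{size}
\end{equation}
The bounds~\eqref{fail} also hold after every intervention of size $O(\log N)$ whose nonzero weights all exceed $e^{-\kappa N/\log N}$. If the nontrivial eigenvalues are $o(1)$, both assertions hold for every fixed $0<\delta<1$.
\end{theorem}

We begin with weak selection, where the mechanism is visible in the meeting times of two random walkers. These satisfy $\tau_{xx}=0$ and
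\begin{equation}
\tau_{xy}=1+\frac12\sum_z\big(p_{xz}\tau_{zy}+p_{yz}\tau_{xz}\big),\quad x\ne y.
\label{sys}
\end{equation}
They obey the triangle inequality, because two of three coalescing walkers have met once each has met the third. Put $\tau_x=1+\sum_yp_{xy}\tau_{xy}$ and $p_x=\sum_yp_{xy}p_{yx}$. It is shown in~\cite{allen} that
\begin{equation}
\sum_xw_x^2\tau_x=W^2,\quad
b^*=\frac{\sum_xw_x\tau_x-2W}{\sum_xw_x\tau_xp_x-2W}.
\label{exact}
\end{equation}
If the denominator is positive and $b>b^*$, then $\rho_\C>1/N>\rho_\D$ for sufficiently small $\delta$. The approximation of~\cite{sbm} treats all the $\tau_x$ as equal. We instead make a few terms dominate both sums in $b^*$.

\begin{proof}[Proof of Theorem~\ref{weak}]
Let $j=\lceil11\log N\rceil$. By successively removing leaves of a spanning tree, choose a set $S$ of $2j+2$ nodes such that $G-S$ is connected. Remove all links meeting $S$. Divide $S$ into pairs $\{y_i,y_i'\}$, $0\le i\le j$, and tie pair $i$ with weight $6^{i-j}/2$. Let $y_{j+1}\notin S$ be a node that has lost a link. Join $x=y_0$ to $y_i$ with weight
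\[
c_i=6^{-j}25^{-i}/N,\qquad1\le i\le j+1 .
\]
This is an intervention, and its nonzero weights are at least $N^{-O(1)}$.

Write $t_i=\tau_{xy_i}$ and $\Sigma_i=\sum_{l\ge i}c_lt_l$. For $1\le i\le j$, let $B$ be pair $i$ and let $A$ be the union of the earlier pairs. Multiply Equation~\eqref{sys} for $\tau_{zv}$ by $w_zw_v$ and sum over $z\in A$, $v\in B$. The ties inside $A$ and inside $B$ cancel, which leaves
\begin{align}
0={}&2w_Aw_B+\sum_{v\in B}w_v\sum_{l\ge i}c_l(\tau_{y_lv}-\tau_{xv})\nonumber\\
&+c_i\sum_{z\in A}w_z(\tau_{zx}-\tau_{zy_i}).
\label{balance}
\end{align}
Equation~\eqref{sys} also gives $t_i\ge\frac12p_{y_iy_i'}\tau_{xy_i'}$, so $\tau_{xv}\le3t_i$ for $v\in B$. By the triangle inequality, the differences in~\eqref{balance} with $l>i$ are at least $t_l-6t_i$, and all the others are at least $-t_i$. Since $w_A\le w_B/4$ and $\sum_{l>i}c_l\le c_i/24$, we obtain
\[
\tfrac32c_it_i\ge2w_A+\Sigma_{i+1}.
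\]
Hence $\Sigma_j\ge2/9$ and $\Sigma_i\ge\frac53\Sigma_{i+1}$, so that $w_x\tau_x\ge\Sigma_1\ge N^5$.

Every $z\notin S$ has $w_z\ge1$, so~\eqref{exact} gives $\sum_{z\notin S}w_z\tau_z\le W^2\le N^4$. Every $z\in S$ has $p_z=1-O(1/N)$. Inserting these bounds into the formula for $b^*$ proves the theorem.
\end{proof}

Beyond weak selection we need two standard tools. The first is the \emph{forest formula}~\cite{fw}. Consider a finite Markov chain that is absorbed with probability one. A forest assigns one outgoing transition to each nonabsorbing state without creating cycles, and its weight is the product of the chosen rates. The probability of absorption at $o$ from $s$ is the total weight of the forests that lead from $s$ to $o$, divided by the total weight of all forests.

This formula lets us pass to limits uniformly in $\delta$. Each flip rate of our process is a constant times $(1+\delta f)/(1+\delta f')$ for some $f,f'\in[-1,b]$. On $[0,\delta_0]$, the first two $\delta$-derivatives of a forest weight are therefore bounded by the weight itself times a constant that depends only on $N$, $b$ and $\delta_0$. It follows that $\rho_\C$ and $\rho_\D$ have second derivatives bounded independently of the tie weights. Pointwise convergence of these functions thus implies convergence in $C^1[0,\delta_0]$, and hence uniform convergence of
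\begin{equation}
(N\rho_\C-1)/\delta\quad\text{and}\quad(1-N\rho_\D)/\delta .
\label{margins}
\end{equation}
The same holds at each stage of an iterated limit. For Theorem~\ref{upper}(b), it is therefore enough to bound~\eqref{margins} below by a positive constant in an iterated limit of interventions. In what follows, parameters introduced later are sent to zero first.

The second tool is the limit of rare migration~\cite{slatkin}. Let $r=1+\delta(b-1)>1$. For a node $z$ of a connected weighted network with at least two nodes, define
\begin{equation}
a_z=\frac{r\rho_z^\C}{w_z},\qquad d_z=\frac{\rho_z^\D}{rw_z}.
\label{ad}
\end{equation}
Multiplying all weights by $t$ leaves the dynamics unchanged and divides $a_z$ and $d_z$ by $t$.

\begin{lemma}\label{join}
Join several such networks, called parts, into a connected network by ties of weight $\varepsilon$. Define a coarse chain in which each part has a single type, as follows. For each joining tie with end $x$ in a C part and end $y$ in a D part, the D part turns C at rate $a_y$ and the C part turns D at rate $d_x$. These rates are computed in the isolated parts. As $\varepsilon\to0$, the fixation probability of a single mutant tends to its fixation probability in its isolated part, times the probability that this part takes over in the coarse chain.
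\end{lemma}

\begin{proof}
All rates differ by $O(\varepsilon)$ from those of the uncoupled process, in which every part reaches a single type in finite mean time. The two processes can be coupled to agree until that time with probability $1-O(\varepsilon)$. When every part has a single type, flips occur only across joining ties. Cooperators then have fitness $r+O(\varepsilon)$ and defectors have fitness $1+O(\varepsilon)$. To leading order, $y$ copies $x$ at rate $\varepsilon r/w_y$ and $x$ copies $y$ at rate $\varepsilon/(rw_x)$. Multiplying by the probability that the copy takes over its part gives $\varepsilon a_y$ and $\varepsilon d_x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
We first build a network on $S$, one pair at a time. In an isolated pair with tie weight $1/2$, whichever node updates first copies the other. All fixation probabilities equal $1/2$, so $a_z=r$ and $d_z=1/r$.

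Suppose that the network built so far has, in the limit, $a_z=r^{\lambda_z}$ and $d_z=r^{-\lambda_z}$ at every node. Multiply its weights by $t$ and join one of its nodes, $x$, to a new pair of tie weight $1/2$. Lemma~\ref{join}, followed by $t\to0$, gives for every old node $z$
\begin{align*}
a_z^{\rm new}&=\frac{a_z}{t}\,\frac{r}{r+d_x/t}\longrightarrow\frac{ra_z}{d_x},\\
d_z^{\rm new}&=\frac{d_z}{t}\,\frac{1/r}{1/r+a_x/t}\longrightarrow\frac{d_z}{ra_x}.
\end{align*}
The new pair wins the coarse contest with probability tending to one, whatever its type. Its nodes therefore have exponent $1$, and in the limit $\sum_z\rho_z^\C=\sum_z\rho_z^\D=1$. The old exponents change according to
\begin{equation}
\lambda_z\longmapsto\lambda_z+\lambda_x+1 .
\label{rule}
\end{equation}

If every new pair is attached to the same node $x$ of the first pair, then $j$ pairs give $\lambda_x=2^j-1$. We call this tree a fan. When all degrees of $G$ are at least $n$, a fan on $n$ nodes can be found greedily inside $G$.

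Exponential growth is also possible with degrees at most three. Take three paths that share only an endpoint, and let the first pair consist of that endpoint and one neighbor. Call the outermost used node of each path its tip. At each step, take the tip with the largest exponent and attach the next two nodes of its path as the new pair. By~\eqref{rule}, tip exponents $\lambda_1\ge\lambda_2\ge\lambda_3$ become
\[
\lambda_1+\lambda_2+1,\qquad\lambda_1+\lambda_3+1,\qquad1 .
\]
The largest exponent at least doubles every two steps, so paths of length $O(\log N)$ produce an exponent of at least $N^{15}$. A graph of pathwidth at least $|V(F)|-1$ contains the forest $F$ as a minor~\cite{brst}. Our three-path tree has maximum degree three, so such a graph contains a subdivision of it, and hence the tree itself. Under the pathwidth condition, this construction therefore uses only links of $G$.

In either construction, we attach one last pair to a node $x$ \emph{without} rescaling. Put $u=r^{\lambda_x+1}$ and $h=(u-1)/(u+1)$. By Lemma~\ref{join}, the C part wins with probability $u/(1+u)$, whichever part it is. Since all exponents are positive, the resulting network on $S$ satisfies
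\begin{gather}
2a_z\ge1+h,\qquad2d_z\le1-h\qquad(z\in S),\nonumber\\
\sum_{z\in S}\rho_z^\C=1+h,\qquad\sum_{z\in S}\rho_z^\D=1-h .
\label{core}
\end{gather}
For a fan with $n$ nodes in total, $\log u=2^{n/2-1}\log r$.

We now attach the rest of $G$. Let $H_1,H_2,\dots$ be the components of $G-S$ with at least two nodes, and let $W_i$ be the sum of the degrees within $H_i$. For each $i$, keep one link $x_iy_i$ of $G$ with $x_i\in S$ and $y_i\in H_i$, give it weight $\varepsilon$, and apply Lemma~\ref{join}. Finally, attach each isolated node of $G-S$ by one of its links, with a weight tending to zero. In the limit such a node is never copied and affects no other payoff, so it does not change the sums of fixation probabilities. The remaining links meeting $S$ get weight zero. Nodes of $S$ have total weight at most $1/2+o(1)$, so this is an intervention.

Consider a coarse state in which $S$ is C. While $S$ remains C, a D component $H_i$ turns C at rate $a_{y_i}$, and until then it converts $S$ at rate $d_{x_i}\le1/u$. The probability that $S$ ever turns D is thus at most $\eta=u^{-1}\sum_i1/a_{y_i}$. By~\eqref{core}, in the limit,
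\begin{equation}
N\rho_\C\ge(1+h)(1-\eta),\quad N\rho_\D\le1-h+N\eta .
\label{strong}
\end{equation}

For (a), a cooperator can take over $H_i$ through fewer than $N$ prescribed updates, each of probability at least $\kappa/N^2$. Hence $a_{y_i}\ge N^{-3N}$. A fan with $n=2\log_2(N\log N)+O(1)$ nodes gives $u\ge N^{4N}$ and $\eta\le N^{1-N}$. Then~\eqref{strong} proves (a), with room to spare for passing from the limit to positive weights.

For (b) we need bounds on the isolated $H_i$ that are accurate near $\delta=0$. At $\delta=0$, the martingale $\psi$ lies in $[0,N^2]$, and its increments have variance at least $1/N$ per update until fixation. The mean number of updates is therefore at most $N^5$. From any mixed state each type fixes with probability at least $N^{-2}$, so the mean conditioned on either outcome is at most $N^7$. Selection multiplies the probability of each copying event by at least $e^{-O(\delta)}$. By Jensen's inequality, every fixation probability is at least $e^{-O(\delta N^7)}$ times its neutral value. Applying this to the opposite type shows that it is at most $e^{O(\delta N^9)}$ times its neutral value. With $L=N^{10}$, the four quantities
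\begin{equation}
W_ia_{y_i},\quad W_id_{y_i},\quad\sum_{y\in H_i}\rho_y^\C,\quad\sum_{y\in H_i}\rho_y^\D
\label{host}
\end{equation}
all lie in $[e^{-\delta L},e^{\delta L}]$.

Take $\lambda_x\ge N^{15}$, so that $\log u\ge\delta N^{14}$ for all $\delta\le\delta_0$. If $\delta\ge N^{-13}$, then $h=1-o(1)$ and $\eta\le N^2e^{\delta L}/u\le N^2e^{-N/2}$. By~\eqref{strong}, both quantities in~\eqref{margins} exceed $1/2$.

If $\delta<N^{-13}$, then $h=\tanh(\frac12\log u)\ge\delta N^{13}/3$. Give $S$ mass $2$ and $H_i$ mass $W_i$. The total mass is at most $N^2$. In the coarse chain, a tie between parts of different types contributes either $W_ia_{y_i}-2d_{x_i}$ or $2a_{x_i}-W_id_{y_i}$ to the drift of the mass of the C parts. By~\eqref{core} and~\eqref{host}, both are at least $h-2\delta L>0$. So a single C part takes over with probability at least its share of the mass, and a single D part with probability at most its share. It follows that
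\begin{align*}
N\rho_\C&\ge1+2h/N^2-\delta L\ge1+\delta,\\
N\rho_\D&\le1-2h/N^2+2\delta L\le1-\delta .
\end{align*}
This bounds~\eqref{margins} below on all of $(0,\delta_0]$ and proves (b).
\end{proof}

We turn to the question of whether fewer individuals could do the same. The difficulty is that the weights are arbitrary and need not separate into time scales. We will reduce the process exactly to a chain with at most $2^{n/2+1}$ states. The forest formula then limits the advantage that so few states can accumulate, as in the entrywise perturbation theory of Markov chains~\cite{ocinneide}.

Assume the hypotheses of Theorem~\ref{lower}, and consider any intervention of size $1\le n=O(\log N)$. Let $H=G-S$. Its degrees are $1-o(1)$ times the original ones, so its normalized adjacency matrix is within $o(1)$ in norm of a principal submatrix of that of $G$. By eigenvalue interlacing, $H$ satisfies the spectral hypothesis after halving $\gamma$, and in particular is connected. If the nontrivial eigenvalues of $G$ are $o(1)$, so are those of $H$.

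Let each $x\in S$ point to a neighbor $y$ that maximizes $w_{xy}$, so that $p_{xy}\ge1/N$. Following pointers leads either into $H$ or into a cycle. One \emph{group} consists of $H$ and the nodes that lead into it. Each cycle, with the nodes that lead into it, forms another group, and we choose one node of the cycle as its root. There are at most $n/2+1$ groups, since every cycle has at least two nodes. Call a state \emph{settled} if each group has a single type, and let $\zeta$ be the first time at which the state is settled.

\begin{lemma}\label{barrier}
From any state with $j$ defectors in $H$,
\begin{equation}
\EX\zeta\le N^{O(n)},\quad
\Pr(H\text{ is C at }\zeta)\le N^{O(n)}e^{-\kappa j}.
\label{bar}
\end{equation}
If $j\ge1$, then $H$ is D at $\zeta$ with probability at least $e^{-O(\log^3N)}$.
\end{lemma}

\begin{proof}
First consider $H$ in isolation. Let $M$ be its random-walk matrix and $\pi$ its stationary distribution, and take norms in $L^2(\pi)$. Every $\pi_x$ is of order $1/N$. Put
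\[
\bar s=\sum_x\pi_xs_x,\quad v=\bar s(1-\bar s),\quad g=Ms-\bar s .
\]
Then $\|g\|^2\le(1-\gamma)^2v$. An updating node $x$ becomes C with probability
\begin{equation}
\chi_x=(Ms)_x+\delta\,\frac{\Cov_x(s,f)}{1+\delta(Mf)_x},
\label{chi}
\end{equation}
where $f=bMs-s$, and moments with subscript $x$ refer to a random neighbor of $x$. Since $s$ takes only the values 0 and 1, $|\Cov_x(s,f)|\le(b+1)\Var_x(s)$. Moreover,
\begin{gather*}
\sum_x\pi_x\Var_x(s)=v-\|g\|^2\ge\gamma v,\\
\sum_x\pi_x|\Cov_x(s,Ms)|\le\sqrt v\,\|g\|,
\end{gather*}
the latter by the Cauchy--Schwarz inequality. The generator $\LL$ therefore satisfies
\begin{equation}
\LL\bar s\le-\frac{\delta\gamma}{2}v+\frac{\delta b^2}{2\gamma}\|g\|^2+O(\delta^2v).
\label{drift1}
\end{equation}

A flip at $x$ changes $g$ by $\pm(M1_x-\pi_x)$, whose squared norm is $O(\pi_x/k)$. Equation~\eqref{chi} gives $\|\chi-Ms\|=O(\delta\sqrt v)$ and $\sum_x\pi_x|\chi_x-s_x|=O(v)$. Since $M(Ms-s)=(M-I)g$,
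\begin{align}
\LL\|g\|^2&=2\langle g,M(\chi-s)\rangle+O(v/k)\nonumber\\
&\le-2\gamma\|g\|^2+O(\delta+1/k)\,v .
\label{drift2}
\end{align}
For $\delta\le1/2$, the constants in~\eqref{drift1} and~\eqref{drift2} do not depend on $\delta$. For small fixed $\delta$, the function
\[
\phi=N\Big(\bar s+\frac{\delta b^2}{4\gamma^2}\|g\|^2\Big)
\]
thus satisfies $\LL\phi\le-\kappa Nv$ and $N\bar s\le\phi\le N(\bar s+v/2)$. Its jumps are $O(1)$. If the nontrivial eigenvalues are $o(1)$, then $\|g\|=o(\sqrt v)$, and~\eqref{chi} shows directly that $\phi=N\bar s$ has these properties for any fixed $\delta<1$.

Now restore the ties to $S$, and let $\epsilon_x$ be the fraction of the weight of $x\in H$ that they carry. Since $w_S=O(nk)$, we have $\sum_x\epsilon_x=O(n)$. Each $\chi_x$ changes by $O(\epsilon_x+(M\epsilon)_x)$, and these changes sum to $O(n)$. Whatever the state of $S$, the total flip rate in $H$ is $O(Nv+n)$, and for a small constant $\theta>0$,
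\begin{align}
\LL\phi&\le-\kappa Nv+O(n),\nonumber\\
\LL e^{\theta\phi}&\le\big(-\kappa Nv+O(n)\big)e^{\theta\phi}.
\label{drift3}
\end{align}

Let $B_0$ and $B_1$ be the sets of states in which $H$ has at most $Jn$ cooperators and at most $Jn$ defectors, respectively. For a large constant $J$, we have $\LL\phi\le-1$ and $\LL e^{\theta\phi}\le0$ outside $B=B_0\cup B_1$.

From any state in $B$, a settled state can be reached by $O(n)$ prescribed updates. First remove the minority in $H$, and then let nodes copy along their pointers, working outward from $H$ and from the roots. Each of these updates has probability at least $\kappa/N^2$, so the process settles within unit time with probability at least $N^{-O(n)}$. The mean time spent in $B$ before $\zeta$ is consequently at most $N^{O(n)}$. Dynkin's formula for $\phi$ gives the same bound for the time outside $B$, which proves the first part of~\eqref{bar}.

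For the second part, stop at $\zeta$ or on entering $B_1$, whichever comes first. We have $\phi=O(n)$ on $B_0$ and $\phi\ge N-O(n)$ on $B_1$. Dynkin's formula for $e^{\theta\phi}$ gives
\[
e^{\theta N-O(n)}\Pr(H\text{ is C at }\zeta)\le e^{\theta\phi(s)}+e^{O(n)}\EX\zeta .
\]
The claim follows because $0\le\phi(s)\le N-\kappa j$.

Finally, if $j\ge1$, then $O(n\log N)$ prescribed updates spread defection in $H$ until the probability bound in~\eqref{bar} is below $1/2$. These updates occur with probability at least $e^{-O(\log^3N)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Observe the process only while it is settled. This gives a Markov chain with at most $2^{n/2+1}$ states and with the same absorption probabilities. Its rate $Q(\omega,\omega')$ is the rate at which $\omega$ launches an excursion whose first settled state is $\omega'$. For nonabsorbing $\omega$, let $\beta=\beta(\omega)$ be the largest weight of a tie whose ends have different types. Write $\Delta\psi=\psi(\omega')-\psi(\omega)$. We claim that, for some $K=e^{O(\log^3N)}$ with $K\ge1$,
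\begin{align}
\sum_{\omega'}Q(\omega,\omega')(-\Delta\psi)_+&\ge\beta/K,\label{down}\\
\sum_{\omega'}Q(\omega,\omega')(\Delta\psi)_+&\le K\beta,\label{up}
\end{align}
and that, if $H$ is D in $\omega$,
\begin{equation}
\sum_{\omega':\,H\text{ is C}}Q(\omega,\omega')\le K\beta e^{-\kappa N}.
\label{cross}
\end{equation}

To prove~\eqref{down}, let $x_0$ be the cooperator on a tie of weight $\beta$ with differing ends. Follow pointers $x_0,\dots,x_l$ to the root of its group or to the first node of $H$. Node $x_0$ turns D at rate at least $\kappa\beta/w_{x_0}$. The next $l$ updates pass D along this path with probability at least
\[
\prod_{i<l}\frac{\kappa}{N}\,\frac{w_{x_ix_{i+1}}}{w_{x_{i+1}}}
\ge\Big(\frac{\kappa}{N^2}\Big)^l\frac{w_{x_0}}{w_{x_l}} .
\]
Such excursions occur at rate at least $N^{-O(n)}\beta/w_{x_l}$. If $x_l$ is a root, the next updates convert the rest of its group with probability at least $N^{-O(n)}$. The state is then settled, and $\psi$ has fallen by at least $w_{x_l}$. If $x_l\in H$, Lemma~\ref{barrier} shows that $H$ is D at the end of the excursion with probability at least $e^{-O(\log^3N)}$. In that case $\psi$ has fallen by at least $w_H-w_S\ge w_{x_l}$. This proves~\eqref{down}.

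To prove~\eqref{up}, treat $H$ as a single node of weight $w_H\le N^2$, with ties $w_{xH}=\sum_{y\in H}w_{xy}$. In this contracted network, $z$ copies a different node $z'$ at rate $O(N^2w_{zz'}/w_z)$ in every state. Call $z$ \emph{disturbed} once it, or any member of it, has changed type during the excursion. At its first change, $z$ copies another node that either had the opposite type in $\omega$ or was disturbed earlier. Tracing backward, we find distinct nodes $z_{-1},z_0,\dots,z_l=z$ such that $z_{-1}$ and $z_0$ differ in $\omega$, and the events ``$z_i$ copies $z_{i-1}$'' occur in order. The rates of these events are at most
\[
R_0=O\Big(\frac{N^3\beta}{w_{z_0}}\Big),\quad
R_i=O\Big(\frac{N^2w_{z_{i-1}}}{w_{z_i}}\Big)\quad(i\ge1).
\]

Let $T=N^{O(n)}$ bound $\EX\zeta$ from every state. An event of rate at most $R_i$ occurs before $\zeta$ with probability at most $TR_i$. The first event of the sequence either opens the excursion or occurs after it has opened, and excursions open at rate at most $N$. By the strong Markov property, excursions containing the sequence occur at rate at most
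\[
(1+NT)R_0\prod_{i=1}^lTR_i\le N^{O(n^2)}\frac{\beta}{w_z},
\]
because the weights telescope. There are at most $N^{O(n)}$ sequences, so a bound of the same form holds for the rate of excursions that disturb $z$. Since $|\Delta\psi|$ is at most the total weight of the disturbed nodes, \eqref{up} follows.

In particular, excursions that disturb $H$ occur at rate at most $N^{O(n^2)}\beta$. If $H$ is D in $\omega$, it contains exactly one cooperator just after its first change. Applying~\eqref{bar} at that moment proves~\eqref{cross}.

Now form an auxiliary chain by dividing every rate with $\Delta\psi>0$ by $2K^2$. By~\eqref{down} and~\eqref{up}, the drift of $\psi$ in this chain is at most $-\beta/(2K)$. As $0\le\psi\le N^2$, the mean of $\int\beta\,dt$ up to absorption is at most $2KN^2$. By~\eqref{cross}, the probability that $H$ ever passes from D to C in the auxiliary chain is at most $2K^2N^2e^{-\kappa N}$.

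Restoring the true rates multiplies the numerator of the forest formula by at most $(2K^2)^{2^{n/2+1}}$, and does not decrease the denominator. From every settled state in which $H$ is D, the true process therefore satisfies
\begin{equation}
\Pr(\text{C fixes})\le\exp\big[O(2^{n/2}\log^3N)-\kappa N\big].
\label{final}
\end{equation}
Under~\eqref{size}, this is exponentially small in $N$. By Lemma~\ref{barrier}, a single cooperator leads to such a state with probability at least $1-e^{-\kappa N}$, and a single defector in $H$ does so with probability at least $e^{-O(\log^3N)}$. This proves~\eqref{fail}.

For the assertion about weights, let $w_{\min}$ be the smallest nonzero weight. Start from a settled state in which $H$ is D, perform $n$ updates, and then wait until the state is settled. Such a round removes all cooperators with probability at least $(\kappa w_{\min}/N^2)^n$. By~\eqref{bar}, it ends with $H$ being C with probability at most $e^{-\kappa N}$. The probability that C fixes is at most the ratio of the second bound to the first. This ratio is exponentially small when $n=O(\log N)$ and $\log(1/w_{\min})$ is at most a sufficiently small multiple of $N/\log N$. The bounds~\eqref{fail} follow as before.
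\end{proof}

We now apply these results to an SBM with a fixed number $m$ of equally likely communities and link probabilities $p$ within and $q$ between communities. Suppose that $q\le p$, that $q/p$ is bounded away from zero, and that $Np/\log N\to\infty$. By Chernoff's inequality, all degrees are asymptotically equal with high probability. For independent links with minimum expected degree $k\gg\log N$, the eigenvalues of the random walk are, with high probability, within $O(\sqrt{(\log N)/k})$ of those obtained from the expected adjacency matrix~\cite{chung}. The nontrivial eigenvalues therefore have modulus at most
\[
\frac{p-q}{p+(m-1)q}+o(1),
\]
and both Theorem~\ref{upper}(a) and Theorem~\ref{lower} apply. For fixed $b>1$ and sufficiently small fixed $\delta>0$, the least size of an intervention that achieves $\rho_\C>\rho_\D$ is, with high probability,
\begin{equation}
n^*_{\rm SBM}=2\log_2N+O(\log\log N).
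\label{answer}
\end{equation}
This holds whether or not new ties are allowed. The leading term does not depend on $b$, $\delta$, $m$, $p$ or $q$. The case $p=q$ is the Erd\H{o}s--R\'enyi model, for which~\eqref{answer} holds at every fixed $0<\delta<1$. It covers both sides of the transition to spite at $p=1/2$ found in~\cite{sbm}, as well as the complete graph.

Theorem~\ref{upper} extends to any fixed symmetric $2\times2$ game in which the payoff $R$ for mutual C exceeds the payoff $P$ for mutual D, provided that all fitnesses are positive on $[0,\delta_0]$. The proof is unchanged with
\[
r=\frac{1+\delta R}{1+\delta P},
\]
because the other two payoffs enter only through constants. In a coordination game, for example, $O(\log N)$ individuals can make selection favor the payoff-dominant strategy over the risk-dominant one.

We have shown that, once arbitrarily weak ties are allowed, logarithmically many individuals can make selection favor cooperation on any large connected network, for any benefit that exceeds the cost. Equation~\eqref{answer} gives their number on well-connected block models. Its factor 2 has the same origin in both bounds: it takes two individuals to retain a strategy, and each such pair can double the accumulated advantage. At fixed selection strength on these networks the required ties are extremely weak, and Theorem~\ref{lower} shows that this cannot be avoided. Our lower bound does not cover the weak-selection limit, bounded degrees, or $q\ll p$. We have not determined the least size of an intervention in those regimes.

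\end{document}
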